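\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A\hspace{-1.4mm}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\title{\Large\textsc{Data-Driven Upper Confidence Bounds with Second-Order
Optimal Regret for Heavy-Tailed Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rewards of a stochastic bandit are symmetric, upper confidence bounds (UCBs) can be built without knowing any moment. Tam\'as, Szentp\'eteri and Cs\'aji obtained regret $O(\log^2 n)$ in this way, and later work reached $O(\log n)$. We determine the optimal regret up to and including the order of its second term. For densities with a finite $p$th moment and Hellinger smoothness $\beta$, one anytime, parameter-free policy exceeds the Burnetas--Katehakis term by at most $O(\log^\kappa n)$, where $\kappa=\max\{1/2,(p+2\beta)/(p+2\beta+2p\beta)\}$. No policy has a smaller worst-case excess, even if it knows $p$, $\beta$ and the horizon. When $\kappa=1/2$ we also find the optimal coefficient of $\sqrt{\log n}$ in each environment. The policy inverts a penalized likelihood test on the signs of the observations.
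\end{abstract}

\section{Introduction}

The {\em stochastic multi-armed bandit} is the basic model of a learner who has to pay for information \cite{LS}. In a fixed environment the best regret grows like $\log n$, with a constant identified by Lai and Robbins \cite{LR} and by Burnetas and Katehakis \cite{BK}. Policies based on {\em upper confidence bounds} (UCBs) achieve this order \cite{ACF}. For bounded rewards the next term is also understood, and it is of order $\log\log n$ \cite{HT,GMS}.

Less is known for heavy tails. Given a bound $M$ on a moment of order $1+a$, Bubeck et al.\ \cite{BCL} obtain logarithmic regret, and Agrawal et al.\ \cite{AJK} obtain the optimal constant with a remainder $O(\log^{2/3}n)$. If $a$ and $M$ are unknown, such guarantees require further assumptions \cite{GMGM,GM}. This paper is about one such assumption, the {\em symmetry} of the rewards.

\subsection{Stochastic Multi-Armed Bandits}

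There are $K\ge2$ arms. Arm $i$ yields i.i.d.\ rewards with law $\nu_i$, symmetric about $\mu_i$, and different arms are independent. Let $\mu_1=\max_i\mu_i$ and $\Delta_i\doteq\mu_1-\mu_i$, and let $T_i(n)$ count the pulls of arm $i$ in $n$ rounds. The regret is
\[
R_n\doteq\sum_{i}\Delta_i\,\EE[T_i(n)],
\]
which is the usual definition whenever the means exist. If $X\sim\nu$, let $\nu^\theta$ be the law of $2\theta-X$, and put
\[
J(\nu,\theta)\doteq\KL\Big(\nu\,\Big\|\,\frac{\nu+\nu^\theta}{2}\Big),\qquad
J_i\doteq\inf_{\theta>\mu_1}J(\nu_i,\theta).
\]
Among the laws symmetric about $\theta$, the mixture $(\nu+\nu^\theta)/2$ is the closest to $\nu$ in KL divergence \cite{LRR}. The Burnetas--Katehakis term for symmetric bandits is therefore $\sum_{i:\Delta_i>0}\Delta_i\log(n)/J_i$.

\subsection{Data-Driven Bandits}

Khorasani and Weyer \cite{KW} used symmetry to remove the tuning parameters from UCB. Tam\'as, Szentp\'eteri and Cs\'aji \cite{TSC} extended this to heavy tails with the resampled median-of-means policy RMM-UCB. If arm $i$ has a central moment $M_i$ of order $1+a_i\in(1,2]$, their main theorem states that
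\begin{equation}\label{eq:old}
R_n\le\sum_{i:\Delta_i>0}\bigg(\max\bigg\{c_i\Big(\frac{M_i}{\Delta_i^{1+a_i}}\Big)^{1/a_i},17^2\bigg\}\log^2 n+C\bigg)\Delta_i ,
\end{equation}
with $c_i$ depending on $a_i$. For common $a$ and $M$ they deduce a bound of order $n^{1/(1+a)}(K\log^3n)^{a/(1+a)}$.

Do and Nguyen \cite{DN} recently replaced $\log^2n$ by $\log n$, keeping the same power of $\Delta_i$. They need symmetry of the optimal arm only. Dorn et al.\ \cite{DKLP} observed that symmetric noise permits regret $O(\log n\sqrt{Kn\log n})$ however heavy the tails are, using a tuned policy. None of these bounds has the optimal leading constant. A general reduction from first-order optimal policies to e-processes appears in \cite{EV}.

\subsection{Heavy-Tailed Bandits}

We propose an anytime, parameter-free policy, {\em sign-partition UCB} (SP-UCB). For all symmetric laws it improves \eqref{eq:old} in both $n$ and $\Delta_i$, with no moment assumption (Theorem \ref{thm:all}). Our main result concerns the distance from the Burnetas--Katehakis term. For densities with a finite $p$th moment and Hellinger smoothness $\beta$, we prove that
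\begin{equation}\label{eq:kappa}
R_n\le\sum_{i:\Delta_i>0}\frac{\Delta_i\log n}{J_i}+O(\log^\kappa n),\qquad
\kappa\doteq\max\Big\{\frac12,\ \frac{p+2\beta}{p+2\beta+2p\beta}\Big\},
\end{equation}
and that this remainder is minimax optimal up to a constant factor, for every $p$ and $\beta$ (Theorems \ref{thm:main} and \ref{thm:lower}). Thus the moment order, which sets the leading rate in \eqref{eq:old}, in fact sets the order of the {\em second} term. Adapting to it costs only a constant factor in that term. For densities with finite Fisher information, the worst-case remainder is larger than $\sqrt{\log n}$ exactly when $p<2$. When $\kappa=1/2$, Theorem \ref{thm:exact} gives the optimal second-order coefficient in each environment. To our knowledge these are the first second-order results for symmetric bandits.

Several ingredients are borrowed. The index inverts a distribution-free test, as in \cite{HL,TSC}. Signs ordered by absolute value underlie the runs test of \cite{McW}. Our penalty is a code length for piecewise i.i.d.\ bits \cite{Sht,Wil}, which we trade against bias as in \cite{BC}. The lower bounds combine the change of measure of \cite{LR} with a random perturbation of the kind used in \cite{Pan}. Second-order terms given by Gaussian maxima are known for sequential tests of finitely many hypotheses \cite{DTV}.

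\section{Sign-Partition Upper Confidence Bounds}

In this section we consider one arm, with rewards $X_1,X_2,\dots$ of law $\nu$.

\begin{assumption}\label{a:iid} {\em The variables $X_1,X_2,\dots$ are i.i.d.}\end{assumption}
\begin{assumption}\label{a:sym} {\em The law $\nu$ is symmetric about $\mu$.}\end{assumption}

For $p>0$ and $\beta\in[0,1]$, let $\CF(p,\beta,M,A)$ consist of the laws that are symmetric about some $\mu$, have a density $f$, and satisfy
\[
\EE|X-\mu|^p\le M,\qquad
\int\big(\sqrt{f(x+t)}-\sqrt{f(x)}\big)^2dx\le A|t|^{2\beta}\quad(t\ne0).
\]
The second condition is void if $\beta=0$ and $A\ge2$. The next assumption enters only the finer analysis, and never the algorithm.

\begin{assumption}\label{a:class} {\em $\nu\in\CF(p,\beta,M,A)$ with $\beta>0$.}\end{assumption}

\subsection{Remarks on the Information Number}

For $u,v\ge0$ define, with $0\log0=0$,
\[
\phi(u,v)\doteq u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v}.
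\]
If $\nu$ has density $f$, then $J(\nu,\theta)=\int_0^\infty\phi(f(\theta-r),f(\theta+r))\,dr$. This measures how well the sign of $X-\theta$ can be predicted from $|X-\theta|$. An efficient test has to learn the prediction rule from the data. A heavy tail spreads the data over many rarely visited regions, and the cost of learning in those regions produces the exponent $\kappa$.

\subsection{The Sign-Partition Test}

For an interval $B\subseteq(0,\infty)$ let $N_B^\pm\doteq\#\{j\le s:\pm(X_j-\theta)\in B\}$. The test statistic is
\begin{equation}\label{eq:W}
W_s(\theta)\doteq\max_{\mathcal P}\sum_{B\in\mathcal P}\Big[\phi(N_B^-,N_B^+)-3\log\big(1+N_B^-+N_B^+\big)\Big],
\end{equation}
where $\mathcal P$ ranges over the countable partitions of $(0,\infty)$ into intervals. Intervals without observations contribute zero. The test is valid at all sample sizes simultaneously.

\begin{theorem}\label{thm:valid}
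Under A\ref{a:iid} and A\ref{a:sym}, for every $L>0$ we have $\PP(\exists s:W_s(\mu)\ge L)\le2e^{-L}$.
\end{theorem}

All proofs are given in the supplementary material.

\subsection{Sign-Partition Upper Confidence Bounds}

We invert the test and set
\[
U_s(L)\doteq\sup\{\theta:W_s(\theta)<L\},\qquad \sup\emptyset=-\infty .
\]
The statistic depends only on the signs of the $X_j-\theta$ and on the order of their absolute values. Hence it is constant between consecutive {\em Walsh averages} $(X_j+X_l)/2$, $j\le l$. Algorithm \ref{alg:ucb} uses this to compute $U_s(L)$ exactly in $O(s^4)$ operations.

\begin{algorithm}[ht]
\caption{Sign-Partition Upper Confidence Bound}\label{alg:ucb}
\textbf{Inputs:} sample $X_1,\dots,X_s$, level $L$
\begin{algorithmic}[1]
\STATE Split the line into the Walsh averages and the open intervals that remain.
\STATE For one $\theta$ in each piece, sort the $|X_j-\theta|$ and evaluate \eqref{eq:W} by dynamic programming over the cut points.
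\STATE Return the supremum of the union of the pieces on which $W_s<L$.
\end{algorithmic}
\end{algorithm}

We give two bounds on the overshoot of $U_s(L)$. The first holds for every symmetric law.

\begin{theorem}\label{thm:crude}
Assume A\ref{a:iid} and A\ref{a:sym}, and let $\PP(|X_1-\mu|\le\sigma)\ge1/2$. For $\Delta>0$ put $\rho\doteq1/(4+4\sigma/\Delta)$. If $L\le s\rho^2/8-6\log(1+s)$, then
\[
\PP\big(U_s(L)\ge\mu+\Delta\big)\le e^{-s\rho^2/8}.
\]
Moreover, $J(\nu,\theta)\ge\rho^2/2$ for all $\theta\ge\mu+\Delta/2$.
\end{theorem}

The second has the exact information number.

\begin{theorem}\label{thm:sharp}
Assume A\ref{a:iid}--A\ref{a:class}. Let $\Delta>0$ and $J\doteq\inf_{\theta>\mu+\Delta}J(\nu,\theta)$. There is a constant $C_1=C_1(p,\beta,M,A)$ such that, whenever $y\ge0$ and $L\le sJ-C_1s^\kappa-y$,
\[
\PP\big(U_s(L)\ge\mu+\Delta\big)\le e^{-y^2/(C_1s)}+4s^{-2}.
\]
\end{theorem}

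\section{Sign-Partition UCB Algorithm}

Let $U_{i,s}(L)$ be the bound computed from the first $s$ rewards of arm $i$. Algorithm \ref{alg:policy} uses the exploration level of \cite{LS,TSC}. It is deterministic, and a common shift or positive rescaling of the rewards does not change its actions.

\begin{algorithm}[ht]
\caption{SP-UCB policy}\label{alg:policy}
\textbf{Inputs:} number of arms $K$
\begin{algorithmic}[1]
\STATE In rounds $1,\dots,K$ play the arms in turn.
\STATE In round $t>K$ set $L_t\doteq\log(1+t\log^2t)$.
\STATE Play the first arm that maximizes $U_{i,T_i(t-1)}(L_t)$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{a:bandit} {\em Each $\nu_i$ is symmetric about $\mu_i$.}\end{assumption}

Let $\sigma_i$ be the smallest median of $|X-\mu_i|$ under $\nu_i$. It is always finite.

\begin{theorem}\label{thm:all}
Under A\ref{a:bandit}, for all $n\ge3$ SP-UCB satisfies
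\begin{gather*}
\EE[T_i(n)]\le1200\,(1+\sigma_i/\Delta_i)^2\log n\qquad(\Delta_i>0),\\
R_n\le70\Big(n\log n\sum_{i:\Delta_i>0}\sigma_i^2\Big)^{1/2}+4800\log n\sum_i\Delta_i .
\end{gather*}
\end{theorem}

In the setting of \eqref{eq:old}, Markov's inequality gives $\sigma_i\le(2M_i)^{1/(1+a_i)}$, so
\[
(1+\sigma_i/\Delta_i)^2\le9\max\big\{1,(M_i/\Delta_i^{1+a_i})^{1/a_i}\big\}.
\]
Theorem \ref{thm:all} therefore removes a logarithm from \eqref{eq:old}, lowers the power of $1/\Delta_i$ in the regret from $1/a_i$ to $1$, and replaces $n^{1/(1+a)}$ by $\sqrt n$. We now state the main upper bound.

\begin{theorem}\label{thm:main}
Assume A\ref{a:bandit}. Let $\Delta_i>0$ and $\nu_i\in\CF(p,\beta,M,A)$ with $\beta>0$, and let $\kappa$ be as in \eqref{eq:kappa}. For all $n\ge3$ SP-UCB satisfies
\[
\EE[T_i(n)]\le\frac{\log n}{J_i}+C\bigg(\frac{\log^\kappa n}{J_i^{1+\kappa}}+\frac1{J_i^{1/(1-\kappa)}}\bigg),
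\]
where $C$ depends only on $(p,\beta,M,A)$. Here $1/J_i\le32(1+\sigma_i/\Delta_i)^2$.
\end{theorem}

The bound involves no property of the other arms except $\mu_1$, so each arm contributes with its own exponent. The next theorem shows that the exponent cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $p>0$, $\beta\in[0,1]$, $M\ge2\cdot200^p$ and $A\ge80$. Let $\mathcal E$ be the set of two-armed environments with both laws in $\CF(p,\beta,M,A)$ and with gap in $[1,5]$. Write $\Delta$ and $J$ for the gap and the information number of the worse arm. There are $c,C>0$ such that for all large $n$,
\[
c\log^\kappa n\ \le\ \inf_{\text{\rm policies}}\ \sup_{\mathcal E}\Big(R_n-\frac{\Delta\log n}{J}\Big)\ \le\ C\log^\kappa n .
\]
The infimum includes policies that know $n$ and $\mathcal E$. The upper bound is attained by SP-UCB.
\end{theorem}

For $\beta=0$ we have $\kappa=1$. Under symmetry and a moment bound alone, no policy approaches the Burnetas--Katehakis term uniformly. Some further condition, such as the smoothness in Theorem \ref{thm:main}, is therefore necessary.

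When $\kappa=1/2$, that is, when $1/p+1/(2\beta)\le1$, we can also identify the coefficient. Let $f_i$ be the density of $\nu_i$, and let $\Theta_i$ be the set of minimizers of $J(\nu_i,\cdot)$ on $[\mu_1,\infty)$. Let $(G_\theta)_{\theta\in\Theta_i}$ be a separable centered Gaussian process with the covariances of the variables
\[
\log\frac{2f_i(X)}{f_i(X)+f_i(2\theta-X)},\qquad X\sim\nu_i ,
\]
and put $\Gamma_i\doteq\EE\sup_{\theta\in\Theta_i}G_\theta$. The proof shows that $\Theta_i\neq\emptyset$ and $0\le\Gamma_i<\infty$.

Call a policy {\em polylogarithmic} if for every $M'$ there is a $b$ with the following property: in all environments with laws in $\CF(p,\beta,M',A)$, we have $\EE[T_j(n)]\le((2+1/\Delta_j)\log n)^b$ for all $n\ge3$ and all suboptimal $j$. The guarantees in \eqref{eq:old} and in Theorem \ref{thm:all} are of this type.

\begin{theorem}\label{thm:exact}
Let all arms belong to $\CF(p,\beta,M,A)$, where $\beta>0$ and $1/p+1/(2\beta)\le1$. Then SP-UCB satisfies
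\[
R_n=\sum_{i:\Delta_i>0}\Delta_i\bigg(\frac{\log n}{J_i}+\frac{\Gamma_i}{J_i^{3/2}}\sqrt{\log n}\bigg)+o\big(\sqrt{\log n}\big),
\]
and every polylogarithmic policy satisfies the same relation with ``$\ge$''.
\end{theorem}

\section{Examples}

We illustrate the theorems analytically and report no simulations. A density with Fisher information $I$ satisfies the smoothness condition with $\beta=1$ and $A=I/4$. A density of total variation $V$ satisfies it with $\beta=1/2$ and $A=V$; this covers all bounded unimodal densities. For the moments $p=1+a$, $a\in(0,1]$, of \cite{TSC}, the optimal remainders are as follows.

\begin{center}
\begin{tabular}{lc}
\toprule
Condition on the density & Minimax remainder\\
\midrule
none & $\log n$\\
bounded variation & $(\log n)^{(2+a)/(3+2a)}$\\
finite Fisher information & $(\log n)^{(3+a)/(5+3a)}$\\
\bottomrule
\end{tabular}
\end{center}

The symmetrized Pareto laws simulated in \cite{TSC} have finite Fisher information. Theorem \ref{thm:main} bounds their remainder by $O(\log^{0.58}n)$ for shape $1.15$ and by $O(\log^{0.54}n)$ for shape $1.55$. Since the table describes worst cases, a particular law can have a smaller remainder.

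The coefficient $\Gamma_i$ vanishes if the minimizer is unique, but it can be positive. Let arm 1 be centered at $1$, and let arm 2 have the density $f_{\rm c}$ of Appendix \ref{app:lower}, which consists of four equal bumps at $\pm4$ and $\pm8$. Then $J_2=\frac12\log2$, $\Theta_2=\{2,6\}$ and $\Gamma_2=\log2/(2\sqrt\pi)$. The optimal regret is
\[
R_n=2\log_2n+\big(\sqrt{2/\pi}+o(1)\big)\sqrt{\log_2n}.
\]

\section{Conclusion}

For symmetric bandits, the optimal regret exceeds the Burnetas--Katehakis term by a power of $\log n$ in the worst case. We determined this power for every moment order and every Hellinger smoothness in $[0,1]$, and gave one parameter-free policy that attains all of these rates. When the power is $1/2$, the policy is optimal to second order in each environment. The policy needs all arms to be symmetric, unlike that of \cite{DN}, and its index is costly to compute. We have not optimized the constants in Theorem \ref{thm:all} or the factor $\sqrt{\log n}$ in its second bound.

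\begin{thebibliography}{99}\small
\bibitem{AJK} S. Agrawal, S. Juneja, W. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
\bibitem{ACF} P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning 47, 2002.
\bibitem{BC} A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inf. Theory 37, 1991.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford, 2013.
\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory 59, 2013.
\bibitem{BK} A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. Adv. Appl. Math. 17, 1996.
\bibitem{DN} N. T. Do, D. H. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
\bibitem{DKLP} Y. Dorn, A. Katrutsa, I. Latypov, A. Pudovikov. Fast UCB-type algorithms for stochastic bandits with heavy and super heavy symmetric noise. arXiv:2402.07062, 2024.
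\bibitem{DTV} V. Dragalin, A. Tartakovsky, V. Veeravalli. Multihypothesis sequential probability ratio tests, Part II. IEEE Trans. Inf. Theory 46, 2000.
\bibitem{GMS} A. Garivier, P. M\'enard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res. 44, 2019.
\bibitem{GMGM} G. Genalti, L. Marsigli, N. Gatti, A. M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. COLT, 2024.
\bibitem{GM} G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
\bibitem{HL} J. Hodges, E. Lehmann. Estimates of location based on rank tests. Ann. Math. Statist. 34, 1963.
\bibitem{HT} J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. JMLR 16, 2015.
\bibitem{KW} M. Khorasani, E. Weyer. Maximum average randomly sampled: a scale free and non-parametric algorithm for stochastic bandits. NeurIPS, 2023.
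\bibitem{LR} T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6, 1985.
\bibitem{LRR} M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. Ann. Statist. 53, 2025.
\bibitem{LS} T. Lattimore, Cs. Szepesv\'ari. Bandit Algorithms. Cambridge, 2020.
\bibitem{McW} T. McWilliams. A distribution-free test for symmetry based on a runs statistic. JASA 85, 1990.
\bibitem{Pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory 54, 2008.
\bibitem{Sht} Yu. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm. 23, 1987.
\bibitem{TSC} A. Tam\'as, Sz. Szentp\'eteri, B. Cs. Cs\'aji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710, 2024.
\bibitem{Wil} F. Willems. Coding for a binary independent piecewise-identically-distributed source. IEEE Trans. Inf. Theory 42, 1996.
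\bibitem{EV} Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\sc Supplementary Material}\end{center}

We use the inequalities of Hoeffding, McDiarmid and Dudley in their standard forms \cite{BLM}. Four auxiliary lemmas are proved in Appendix \ref{app:aux}.

\section{Proof of Theorem \ref{thm:valid}}

The claim is trivial if $\nu$ is a point mass. Otherwise let $Y_1,Y_2,\dots$ be the nonzero terms of $(X_j-\mu)_j$. Given all the $|Y_j|$, their signs are independent and fair. Let $W_{(m)}$ be the statistic \eqref{eq:W} of $Y_1,\dots,Y_m$ at $\theta=0$. Every $W_s(\mu)$ equals either $0$ or some $W_{(m)}$.

Sort $Y_1,\dots,Y_m$ by absolute value, breaking ties by index. A partition cuts this list into consecutive nonempty blocks, of sizes $m_1,\dots,m_r$, say. For a block of $l$ fair signs,
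\[
\EE\, e^{\phi(N^-,N^+)}=\sum_{u=0}^l\binom lu\Big(\frac ul\Big)^u\Big(1-\frac ul\Big)^{l-u}\le l+1 .
\]
Bound the maximum over partitions by the sum over all block sizes. The blocks are conditionally independent, so
\[
\EE\sum_{m\ge1}e^{W_{(m)}}\le\sum_{r\ge1}\ \sum_{m_1,\dots,m_r\ge1}\ \prod_{j=1}^r(1+m_j)^{-2}
=\sum_{r\ge1}\Big(\frac{\pi^2}6-1\Big)^r<2 .
\]
Markov's inequality completes the proof.\qed

\section{Proof of Theorem \ref{thm:crude}}

Take $\mu=0$. We have $\nu([0,\sigma])\ge1/4$, and $[0,\sigma]$ is covered by at most $1+\sigma/\Delta$ intervals $[y,y+\Delta)$ with $y\ge0$. One of them has mass at least $\rho$. For this $y$, symmetry shows that
\[
\zeta_j\doteq\BI(X_j\le-y)-\BI(X_j\ge y+\Delta)
\]
has mean at least $\rho$. By Hoeffding's inequality, $\sum_{j\le s}\zeta_j>s\rho/2$ with probability at least $1-e^{-s\rho^2/8}$.

For any $\theta\ge\Delta/2$, use the partition into $B=[y+\theta,\infty)$ and its complement. Then $N_B^--N_B^+\ge\sum_{j\le s}\zeta_j$. On the above event, Lemma \ref{lem:phi}(ii) gives $W_s(\theta)>s\rho^2/8-6\log(1+s)\ge L$ for all such $\theta$. Hence $U_s(L)\le\Delta/2$. Finally, data processing gives $J(\nu,\theta)\ge\phi(\nu(\theta-B),\nu(\theta+B))\ge\rho^2/2$.\qed

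\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Take $\mu=0$ and $s\ge2$; the case $s=1$ is trivial. The letter $C$ denotes varying constants that depend only on $(p,\beta,M,A)$. Write $f^\theta(x)=f(2\theta-x)$ and
\[
\omega_\theta\doteq\frac f{f+f^\theta},\qquad\omega_\infty\doteq1,\qquad g_\theta\doteq\log(2\omega_\theta),\qquad J(\theta)\doteq\EE g_\theta(X).
\]
Ratios $0/0$ are read as $1/2$. For finite $\theta$ we have $J(\theta)=J(\nu,\theta)$. Define also
\begin{gather*}
S_s(\theta)\doteq\sum_{j\le s}g_\theta(X_j),\qquad Z_s(\theta)\doteq S_s(\theta)-sJ(\theta),\\
d(\theta,\theta')\doteq\EE|\omega_\theta(X)-\omega_{\theta'}(X)|,\qquad V_s\doteq\inf_{\theta\ge\Delta}W_s(\theta).
\end{gather*}
Almost surely $\Delta$ is not a Walsh average, so $W_s$ is constant near $\Delta$. Therefore
\begin{equation}\label{eq:UV}
\PP(U_s(L)\ge\Delta)\le\PP(V_s<L).
\end{equation}

We bound $V_s$ from below in three steps. For $w>0$, let $f_w$ be the average of $f$ over the cells $\theta\pm((l-1)w,lw]$, $l\ge1$. Put $\omega_{\theta,w}\doteq f_w/(f_w+f_w^\theta)$ and $J_w(\theta)\doteq\EE\log(2\omega_{\theta,w}(X))$. Both $1/\omega_\theta(X)$ and $1/\omega_{\theta,w}(X)$ have mean at most $2$, so Lemma \ref{lem:incr} applies to these functions.

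\begin{lemma}\label{lem:nets}
{\rm(i)} The functions $d$ and $J(\cdot)$ are continuous on the compact interval $[\Delta,\infty]$, and $|J(\theta)-J(\theta')|\le Cd(\theta,\theta')^{1/4}$. For each integer $k\ge0$ this interval has a $2^{-k}$-net $\CN_k\ni\infty$ for $d$ with $|\CN_k|\le e^{C(k+1)}$.

{\rm(ii)} For finite $\theta$, we have $\EE|\omega_\theta(X)-\omega_{\theta,w}(X)|\le Cw^\beta$ and $J(\theta)-J_w(\theta)\le Cw^{2\beta}$.
\end{lemma}

\begin{proof}
For nonnegative $u,v,u',v'$, let $\omega=u/(u+v)$ and $\omega'=u'/(u'+v')$. Since $u'(1-\omega')=v'\omega'$,
\begin{equation}\label{eq:ratio}
(u+v)|\omega-\omega'|=|(u-u')(1-\omega')-(v-v')\omega'|\le|u-u'|+|v-v'|.
\end{equation}
By Cauchy--Schwarz, $\|f-f(\cdot+t)\|_1\le2\sqrt A|t|^\beta$. Thus \eqref{eq:ratio} gives $d(\theta,\theta')\le C|\theta-\theta'|^\beta$. Moreover,
\[
d(\theta,\infty)\le\int\min(f,f^\theta)\le\PP(|X|>\theta)\le M\theta^{-p}.
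\]
For $\CN_k$ take $\infty$ together with a grid of mesh $2^{-k/\beta}/C$ on $[\Delta,(2^kM)^{1/p}]$. The bound on $J(\theta)-J(\theta')$ comes from Lemma \ref{lem:incr}. This proves (i).

Next, $\|f-f_w\|_1\le w^{-1}\int_{-w}^w\|f-f(\cdot+t)\|_1dt\le Cw^\beta$, so \eqref{eq:ratio} gives the first part of (ii). By Lemma \ref{lem:incr}, $J_w(\theta)\to J(\theta)$ as $w\to0$. We have $J_w(\theta)=\sum_B\phi(\nu(\theta-B),\nu(\theta+B))$, summed over $B=((l-1)w,lw]$. Let $I$ run over the left halves of all cells. Lemma \ref{lem:phi}(iii), then Lemma \ref{lem:phi}(ii) and the triangle inequality in $L^2(I)$, give
\[
J_{w/2}(\theta)-J_w(\theta)\le\sum_I\phi\big(\nu(I),\nu(I+\tfrac w2)\big)
\le2\sum_I\int_I\Big(\sqrt{f(x+\tfrac w2)}-\sqrt{f(x)}\Big)^2dx\le2A\Big(\frac w2\Big)^{2\beta}.
\]
Summing over $w,w/2,w/4,\dots$ finishes the proof.
\end{proof}

In particular $J=\min_{[\Delta,\infty]}J(\theta)$. Let $\CN\doteq\CN_{\lceil4\log_2s\rceil}$, so that $|\CN|\le s^C$. Put
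\[
\gamma\doteq\frac1p+\frac1{2\beta},\qquad\text{so that}\qquad\kappa=\max\Big\{\frac12,\frac\gamma{1+\gamma}\Big\}.
\]

\begin{lemma}\label{lem:reduce}
There are numbers $r(s)\le Cs^\kappa$ such that, with probability at least $1-3s^{-2}$,
\[
V_s\ge\min_{\theta\in\CN}S_s(\theta)-r(s).
\]
If $\gamma\le1$, then for each fixed $\nu$ one can take $r(s)=o(\sqrt s)$.
\end{lemma}

\begin{proof}
Fix $w,D>0$ and let $\psi(D)\doteq\EE\min(1,|X|/D)^{2p}$.

{\em The penalty.} Consider any grid of cells $I$ of length $w$, and let $N_I$ count the observations in $I$. For $\lambda\in(0,1]$ we have $\log(1+N)\le\lambda N+\log(1/\lambda)$. At most three cells lie at distance less than $w$ from $0$. On each side, the other cells lie at distances at least $w,2w,\dots$, and for them we take $\lambda=\min(1,\operatorname{dist}(0,I)/D)^{2p}$. As $\sum_{l\ge1}\log_+(D/(lw))\le D/w$, we obtain
\begin{equation}\label{eq:pen}
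\sum_I\log(1+N_I)\le3\log(1+s)+\frac{4pD}w+\sum_{j\le s}\min\Big(1,\frac{|X_j|}D\Big)^{2p}.
\end{equation}
The right side does not depend on the position of the grid. The last sum has exponential moment at most $e^{2s\psi(D)}$. Hence it is at most $2s\psi(D)+2\log s$ with probability at least $1-s^{-2}$.

{\em Reduction to Walsh averages.} For $H\subseteq\{1,\dots,s\}$ with $|H|\le2$, let $\vartheta_H$ be the average of $(X_j)_{j\in H}$, with $\vartheta_\emptyset\doteq\Delta$. These at most $s^2$ numbers are almost surely distinct. Let $W^H$ be the statistic of the sample without $(X_j)_{j\in H}$.

Given $\theta\ge\Delta$, choose $H$ so that $\vartheta_H$ is the largest of these numbers in $[\Delta,\theta]$. The reduced sample has no Walsh average in $[\vartheta_H,\theta]$, so $W^H(\theta)=W^H(\vartheta_H)$. By Lemma \ref{lem:phi}(iv), restoring one observation lowers the value of any partition by at most $C\log s$. Thus
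\[
V_s\ge\min_{H:\,\vartheta_H\ge\Delta}W^H(\vartheta_H)-C\log s .
\]

{\em One Walsh average.} Fix $H$, condition on $(X_j)_{j\in H}$, and suppose $\vartheta=\vartheta_H\ge\Delta$. The other observations are still i.i.d.\ with law $\nu$. Take the partition into the intervals $((l-1)w,lw]$. Lemma \ref{lem:phi}(i) and the bound $\log(1+u+v)\le\log(1+u)+\log(1+v)$ give
\[
W^H(\vartheta)\ge\sum_{j\notin H}\log\big(2\omega_{\vartheta,w}(X_j)\big)-3\sum_I\log(1+N_I).
\]
Let $\vartheta^\circ$ be the point of $\CN$ nearest to $\vartheta$. By Lemma \ref{lem:nets},
\[
\EE|\omega_{\vartheta,w}(X)-\omega_{\vartheta^\circ}(X)|\le Cw^\beta+s^{-4},\qquad
J_w(\vartheta)-J(\vartheta^\circ)\ge-Cw^{2\beta}-C/s .
\]
Apply Lemma \ref{lem:incr} with $x=4\log s$, and recall that $g_{\vartheta^\circ}\le\log2$. With probability at least $1-2s^{-4}$,
\[
\sum_{j\notin H}\log\big(2\omega_{\vartheta,w}(X_j)\big)\ge S_s(\vartheta^\circ)-C\big(sw^{2\beta}+w^{\beta/4}\sqrt{s\log s}+\log s\big).
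\]
A union bound over $H$, together with \eqref{eq:pen}, proves the claim with
\[
r(s)=C\big(sw^{2\beta}+w^{\beta/4}\sqrt{s\log s}+D/w+s\psi(D)+\log s\big).
\]

{\em Choice of $w$ and $D$.} We have $\psi(D)\le MD^{-p}$. With $\epsilon=s^{-1/(1+\gamma)}$, the choice $w=\epsilon^{1/(2\beta)}$, $D=\epsilon^{-1/p}$ gives $s\epsilon=D/w=s^{\gamma/(1+\gamma)}$. Hence $r(s)\le Cs^\kappa$.

For fixed $\nu$, dominated convergence gives $D^p\psi(D)\to0$ as $D\to\infty$. If $\gamma\le1$, the choice $w=\eta s^{-1/(4\beta)}$, $D=\eta^2s^{1/(2p)}$ gives $\limsup r(s)/\sqrt s\le C(\eta^{2\beta}+\eta)$. Since $\eta>0$ is arbitrary, optimizing over $w$ and $D$ for each $s$ yields $r(s)=o(\sqrt s)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\mathcal T\subset[\Delta,\infty]$ be a fixed set with $|\mathcal T|\le|\CN|+s$. Let $0\le k\le\log_2s$ be an integer and let $0\le x\le2\log s$. With probability at least $1-e^{-x}$, all $\theta,\theta'\in\mathcal T$ with $d(\theta,\theta')\le2^{-k}$ satisfy
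\[
|Z_s(\theta)-Z_s(\theta')|\le C2^{-k/5}\sqrt{s(1+x)}+C\log^2s .
\]
\end{lemma}

\begin{proof}
Let $\bar k=\lfloor\log_2s\rfloor$. For $k\le l\le\bar k$ let $\theta^{(l)}$ be the point of $\CN_l$ nearest to $\theta$, and set $\theta^{(\bar k+1)}=\theta$. Call $(\theta^{(l)},\theta^{(l+1)})$ a link of level $l$, and count $(\theta^{(k)},\theta'^{(k)})$ as a link of level $k$. There are at most $e^{C(l+1)}$ links of level $l$, each of $d$-length at most $3\cdot2^{-l}$.

Apply Lemma \ref{lem:incr} to each link with $x+C'(l+1)$ in place of $x$. If $C'$ is large enough, the failure probabilities add up to at most $e^{-x}$. Summing along the path from $\theta$ to $\theta'$ gives the bound
\[
C\sum_{l=k}^{\bar k}\Big(2^{-l/4}\sqrt{s(1+x)(l+1)}+x+l+1\Big),
\]
which is at most the stated one.
\end{proof}

To finish, use Lemma \ref{lem:chain} with $\mathcal T=\CN$, $k=0$ and $\theta'=\infty$, noting that $d\le1$ and $Z_s(\infty)=0$. Together with Lemma \ref{lem:reduce}, it gives $V_s\ge sJ-C_1s^\kappa-\sqrt{C_1sx}$ with probability at least $1-e^{-x}-3s^{-2}$. Taking $x=\min\{2\log s,\ y^2/(C_1s)\}$ yields
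\begin{equation}\label{eq:Vtail}
\PP\big(V_s<sJ-C_1s^\kappa-y\big)\le e^{-y^2/(C_1s)}+4s^{-2}.
\end{equation}
The theorem follows from \eqref{eq:UV}.\qed

\section{Proofs of Theorems \ref{thm:all} and \ref{thm:main}}

Suppose that a suboptimal arm $i$ is played in round $t>K$. Then either the index of arm 1 is below $\mu_1$, or the index of arm $i$ is at least $\mu_1$. By Theorem \ref{thm:valid}, the first event has probability at most $2/(t\log^2t)$. These probabilities sum to less than $3$ over $t\ge3$. The second event accounts for at most one pull at each sample size, and $L_t\le L_n$. Hence
\begin{equation}\label{eq:decomp}
\EE[T_i(n)]\le4+\sum_{s=1}^{n-1}\PP\big(U_{i,s}(L_n)\ge\mu_1\big).
\end{equation}
For $n\ge3$ we have $1\le L_n\le2\log n$ and $L_n=\log n+O(\log\log n)$.

\paragraph{Theorem \ref{thm:all}.}
Let $\rho=1/(4+4\sigma_i/\Delta_i)$. Theorem \ref{thm:crude} applies to every $s<n$ with $s\ge8(L_n+6\log n)/\rho^2$. Therefore
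\[
\EE[T_i(n)]\le4+\frac8{\rho^2}(L_n+6\log n+1)\le4+1152(1+\sigma_i/\Delta_i)^2\log n ,
\]
which gives the first bound. If $\Delta_i>\sigma_i$, arm $i$ contributes at most $4800\Delta_i\log n$ to the regret. If $0<\Delta_i\le\sigma_i$, then $\Delta_i\EE[T_i(n)]\le70\sigma_i\sqrt{\EE[T_i(n)]\log n}$. Now sum, using Cauchy--Schwarz and $\sum_iT_i(n)=n$.\qed

\paragraph{Theorem \ref{thm:main}.}
Write $J=J_i\le\log2$, and put
\[
s_1=\frac{L_n}J\ge1,\qquad s_2=\Big(\frac{2C_1}J\Big)^{1/(1-\kappa)}+\frac{2C_1s_1^\kappa}J,\qquad s_0=s_1+s_2 .
\]
For $s>s_0$ we have $s^\kappa\le s_1^\kappa+(s-s_1)^\kappa$ and $C_1(s-s_1)^\kappa\le J(s-s_1)/2$. It follows that $sJ-C_1s^\kappa-L_n\ge J(s-s_0)/2$.

Let $u=s-s_0$, so that $s\le2\max(s_0,u)$. Theorem \ref{thm:sharp} bounds the $s$th term of \eqref{eq:decomp} by
\[
e^{-J^2u^2/(8C_1s_0)}+e^{-J^2u/(8C_1)}+4s^{-2}.
\]
Summation gives $\EE[T_i(n)]\le s_0+C(\sqrt{s_0}/J+J^{-2})$. Since $\kappa\ge1/2$, we have $\sqrt{s_0}/J\le s_1^\kappa/J+s_2+J^{-2}$ and $J^{-2}\le J^{-1/(1-\kappa)}$. Hence
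\[
\EE[T_i(n)]\le s_1+C\big(s_1^\kappa/J+J^{-1/(1-\kappa)}\big).
\]
Inserting $L_n\le\log n+C\sqrt{\log n}$ gives the claim. The bound on $1/J_i$ is part of Theorem \ref{thm:crude}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By Theorem \ref{thm:crude}, $1/J$ is bounded on $\mathcal E$. The upper bound thus follows from Theorem \ref{thm:main} if $\beta>0$, and from Theorem \ref{thm:all} if $\beta=0$.

For the lower bound, fix a large $n$ and a policy. We may assume that $R_n\le\Delta\log(n)/J+\log n$ throughout $\mathcal E$, since otherwise we are done. Then
\begin{equation}\label{eq:fast}
\text{throughout $\mathcal E$, the worse arm is pulled at most $\log^2n$ times in expectation.}
\end{equation}

\paragraph{Building blocks.}
Let $h(x)=4\cos^2(2\pi x)\BI(|x|<1/4)$. For $w>0$ and a finite set $S\subset w\ZZ$ define the density
\[
f_{S,w}(x)\doteq\frac1{|S|\,w}\sum_{y\in S}h\Big(\frac{x-y}w\Big).
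\]
We have $\int((\sqrt h)')^2=4\pi^2<40$, and the squared Hellinger distance is jointly convex. Hence
\begin{equation}\label{eq:modulus}
\big\|\sqrt{f_{S,w}(\cdot+t)}-\sqrt{f_{S,w}}\big\|_2^2\le40\min(1,t^2/w^2)\le40(|t|/w)^{2\beta}.
\end{equation}
Let $l$ be an integer nearest to $2\theta/w$. The reflection about $\theta$ of the bump at $y$ can overlap only the bump at $lw-y$. So for $X\sim f_{S,w}$,
\begin{equation}\label{eq:overlap}
\PP\big(f_{S,w}(2\theta-X)=0\big)\ge1-\frac{|S\cap(lw-S)|}{|S|}.
\end{equation}
For any density $f$, the relations $\phi\ge0$ and $\phi(u,0)=u\log2$ give
\begin{equation}\label{eq:miss}
J(f,\theta)\ge\log2\cdot\PP\big(f(2\theta-X)=0\big).
\end{equation}
Throughout, arm 1 has density $h(\cdot-1)$, and $T=T_2(n)$.

\paragraph{A lower bound of order $\sqrt{\log n}$.}
Give arm 2 the density $f_{\rm c}\doteq f_{S_{\rm c},1}$ with $S_{\rm c}=\{\pm4,\pm8\}$. For $l\ge1$ we have $|S_{\rm c}\cap(l-S_{\rm c})|\le2$, with equality only at $l=4$ and $l=12$. Hence $J(f_{\rm c},\theta)\ge J_{\rm c}\doteq\frac12\log2$ for $\theta\ge1$. Equality holds exactly at $\theta=2$ and $\theta=6$, where the reflected bumps coincide with the ones they meet.

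In the notation of Appendix \ref{app:sharp}, $g_2/\log2$ is the indicator of the bumps at $-8$ and $4$. Likewise $g_6/\log2$ is the indicator of the bumps at $-8$ and $-4$. These are independent fair bits, so $\EE\max(G_2,G_6)=\log2/(2\sqrt\pi)>0$.

Replacing $f_{\rm c}$ by $(f_{\rm c}+f_{\rm c}^\theta)/2$ with $\theta\in\{2,6\}$ gives an environment in $\mathcal E$ in which arm 2 is optimal. By \eqref{eq:fast} and Lemma \ref{lem:passage}, $R_n\ge\log(n)/J_{\rm c}+c\sqrt{\log n}$.

\paragraph{A random tail.}
It remains to obtain the second exponent in \eqref{eq:kappa}. If $\beta>0$, let $\gamma=1/p+1/(2\beta)$ and choose
\[
\epsilon=(160\log n)^{-1/(1+\gamma)},\qquad1/w=\lfloor\epsilon^{-1/(2\beta)}\rfloor,\qquad D=\lceil\epsilon^{-1/p}\rceil .
\]
If $\beta=0$, choose $\epsilon=1/10$, $1/w=\lceil\log n\rceil$ and $D=80$. Put $k=D/w$, an integer. In both cases, for large $n$,
\begin{equation}\label{eq:params}
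\epsilon\le\tfrac1{10},\quad D\ge80,\quad k\ge80\,\epsilon\log n,\quad\epsilon w^{-2\beta}\le1,\quad\epsilon(33+2D)^p\le200^p .
\end{equation}
Also, $\epsilon\log n$ is a constant multiple of $(\log n)^{(p+2\beta)/(p+2\beta+2p\beta)}$.

For $\xi\in\{0,1\}^k$ define
\[
S_\xi\doteq\{\pm(30+(2j-\xi_j)w):1\le j\le k\},\qquad f_\xi\doteq(1-\epsilon)f_{\rm c}+\epsilon f_{S_\xi,w}.
\]
We call the two parts of $f_\xi$ the core and the tail. The four possible sites with index $j$ form {\em block} $j$. The set
\[
\bar S\doteq\{y\in w\ZZ:28<|y-2|\le32+2D\}
\]
contains all blocks, is symmetric about $2$, and has $4k(1+2/D)$ elements. Our alternative is the density
\[
q\doteq(1-\epsilon)\frac{f_{\rm c}+f_{\rm c}(4-\cdot)}2+\epsilon f_{\bar S,w},
\]
which is symmetric about $2$. By \eqref{eq:modulus}, \eqref{eq:params} and convexity, $q$ and all the $f_\xi$ belong to $\CF(p,\beta,M,A)$. All the resulting environments have gap $1$. From now on $\xi$ is uniformly distributed.

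\paragraph{The tail raises the information number.}
Let $J_\xi\doteq\inf_{\theta>1}J(f_\xi,\theta)$. If $\theta\ge9$, the mass above $\theta$ is at most $\epsilon/2$. Data processing and Lemma \ref{lem:phi}(ii) then give $J(f_\xi,\theta)\ge(1-\epsilon)^2/2>J_{\rm c}$.

If $1<\theta<9$, the reflected core lies in $(-7,27)$. So it misses the tail, and the reflected tail misses the core. By \eqref{eq:overlap} and \eqref{eq:miss},
\[
J(f_\xi,\theta)\ge(1-\epsilon)J_{\rm c}+\epsilon\log2\,\Big(1-\frac{O_l}{2k}\Big),\qquad O_l\doteq|S_\xi\cap(lw-S_\xi)|,
\]
for some integer $1\le l\le18/w\le k$.

Two sites in different blocks are both present with probability $1/4$. Two distinct sites of one block can both be present only if they sum to $0$, and $y=lw-y$ holds for at most one $y$. Hence $\EE O_l\le k+1$. Changing one $\xi_j$ changes $O_l$ by at most $4$, so McDiarmid's inequality gives
\[
\PP(O_l>3k/2)\le e^{-(k/2-1)^2/(8k)}\le e^{-k/64}.
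\]
Thus $J_\xi\ge(1-\epsilon)J_{\rm c}$ always, and $J_\xi\ge(1-\epsilon/2)J_{\rm c}$ with probability at least $1-ke^{-k/64}$. Since $1-\epsilon\le(1-\epsilon/2)^2$,
\begin{equation}\label{eq:oracle}
(1-\epsilon)J_{\rm c}\,\EE[1/J_\xi]\le1-\epsilon/2+ke^{-k/64}.
\end{equation}

\paragraph{The policy cannot use this information.}
Let $m=\lfloor4\log n\rfloor$. Let $\Lambda_s$ be the log-likelihood ratio of the first $s$ rewards of arm 2, comparing the mixture over $\xi$ with i.i.d.\ sampling from $q$.

A reward in the core contributes the factor $f_\xi/q=e^{g_2}$, where $g_2$ is as above. A reward in the tail bump at $y$ contributes $2(1+2/D)\BI(y\in S_\xi)$. The average over $\xi$ of the product of these indicators is at most $2^{-v}$, where $v$ is the number of blocks visited. Hence, for $s\le m$,
\[
\Lambda_s\le\Lambda_s^{\rm c}+\Lambda^{\rm t}.
\]
Here $\Lambda_s^{\rm c}$ is $\log2$ times the number of the first $s$ rewards that fall in the bumps at $-8$ and $4$. The term $\Lambda^{\rm t}$ is $2/D$ times the number of tail rewards among the first $m$, plus the number of pairs of them that share a block. By \eqref{eq:params},
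\[
\EE\Lambda^{\rm t}\le\frac{2m\epsilon}D+\frac{m^2\epsilon^2}{2k}\le\frac{\epsilon\log n}5 .
\]

Put $\ell=\log n-4\log\log n$. By \eqref{eq:fast} and Lemma \ref{lem:change}, $\PP(T\le m,\Lambda_T\le\ell)\le2/\log^2n$. Given $\xi$, the process $\Lambda^{\rm c}_s$ is a random walk with drift $(1-\epsilon)J_{\rm c}$. So $\EE\Lambda_m^{\rm c}\ge1.2\log n$, and Hoeffding's inequality gives $\PP(\Lambda_m^{\rm c}\le\ell)\le1/\log^2n$.

Therefore $\Lambda^{\rm c}_{T\wedge m}+\Lambda^{\rm t}\ge\ell$ with probability at least $1-3/\log^2n$, and this sum is always nonnegative. Given $\xi$, the other arm's rewards and the policy's randomization, $T$ is a stopping time for the rewards of arm 2. Wald's identity yields
\[
(1-\epsilon)J_{\rm c}\,\EE T\ge\EE\Lambda^{\rm c}_{T\wedge m}\ge(1-\epsilon/5)\log n-5\log\log n .
\]
Subtract $\log n$ times \eqref{eq:oracle}, and note that $ke^{-k/64}\log n\to0$. We obtain
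\[
(1-\epsilon)J_{\rm c}\,\EE\Big[T-\frac{\log n}{J_\xi}\Big]\ge\frac3{10}\,\epsilon\log n-6\log\log n .
\]
So for some $\xi$ the regret exceeds $\log(n)/J_\xi$ by a constant multiple of $\epsilon\log n$.\qed

\section{Proof of Theorem \ref{thm:exact}}

Fix a suboptimal arm $i$, take $\mu_i=0$, and use the notation of Appendix \ref{app:sharp} with $\Delta=\Delta_i$. The minimizers of $J(\cdot)$ on $[\Delta,\infty]$ form a nonempty compact set. It contains $\infty$ only if $J=\log2$, in which case every point is a minimizer and $G\equiv0$. So $\Theta_i$ is nonempty and dense in this set.

Lemma \ref{lem:incr} gives $\|G_\theta-G_{\theta'}\|_2\le Cd(\theta,\theta')^{1/4}$. By Lemma \ref{lem:nets}(i), the covering numbers of $G$ are therefore polynomial. Dudley's bound shows that $Y\doteq\sup_{\Theta_i}G_\theta$ is integrable. Its mean $\Gamma_i$ is the supremum of $\EE\max_FG_\theta\ge0$ over the finite nonempty sets $F\subseteq\Theta_i$.

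\paragraph{Upper bound.}
We first show that for every real $z$,
\begin{equation}\label{eq:clt}
\limsup_{s\to\infty}\PP\big(V_s<sJ-z\sqrt s\big)\le\PP(Y\ge z).
\end{equation}
Fix $k$, and let $F\subseteq\Theta_i$ be a finite $2^{-k-1}$-net of the minimizers. By compactness there is a $c_k>0$ such that $J(\theta)\ge J+c_k$ whenever $d(\theta,F)\ge2^{-k}$.

For large $s$, apply Lemma \ref{lem:chain} to $\CN\cup F$ with $x=k$, once at level $0$ and once at level $k$. Outside an event of probability $2e^{-k}$, every $\theta\in\CN$ satisfies
\begin{align*}
S_s(\theta)&\ge sJ+c_ks-O(\sqrt s)&&\text{if }d(\theta,F)\ge2^{-k},\\
S_s(\theta)&\ge sJ+\min_FZ_s-\eta_k\sqrt s-C\log^2s&&\text{otherwise,}
\end{align*}
where $\eta_k=C2^{-k/5}\sqrt{1+k}$. Now use Lemma \ref{lem:reduce} with $r(s)=o(\sqrt s)$, the central limit theorem for $(Z_s(\theta))_{\theta\in F}$, and the symmetry of $G$. They bound the left side of \eqref{eq:clt} by $\PP(Y\ge z-2\eta_k)+2e^{-k}$. Letting $k\to\infty$ proves \eqref{eq:clt}.

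Write $L=L_n$ and $q_s\doteq(\PP(V_s<L)-4s^{-2})_+$. Substitute $u=L/J+z\sqrt{L/J^3}$ in $\sum_sq_s=\int_0^\infty q_{\lceil u\rceil}du$. By \eqref{eq:decomp} and \eqref{eq:UV},
\[
\EE[T_i(n)]\le O(1)+\frac LJ+\sqrt{\frac L{J^3}}\int_{-\sqrt{LJ}}^\infty\big(q_{\lceil u\rceil}-\BI(z<0)\big)\,dz .
\]
For fixed $z$ and $s=\lceil u\rceil$, we have $(sJ-L)/\sqrt s\to z$ as $n\to\infty$. By \eqref{eq:clt}, the upper limit of the integrand is at most $\PP(Y\ge z)-\BI(z<0)$.

The integrand is nonpositive for $z<0$. For $z>0$ and $LJ\ge1$ we have $(sJ-L)/\sqrt s\ge z/\sqrt{1+z}$. So \eqref{eq:Vtail} with $\kappa=1/2$ bounds the integrand by the integrable function $\exp(-(z/\sqrt{1+z}-C_1)_+^2/C_1)$. By the reverse Fatou lemma, the upper limit of the integral is at most
\[
\int_{-\infty}^\infty\big(\PP(Y\ge z)-\BI(z<0)\big)\,dz=\Gamma_i .
\]
Since $L=\log n+O(\log\log n)$, the upper bound follows.

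\paragraph{Lower bound.}
Consider a polylogarithmic policy and a finite set $F\subseteq\Theta_i$. Let $\eta=(\log n)^{-2/\beta}$ and $m=\lceil2\log(n)/J\rceil$. Let $\EE'$ refer to the environment in which the rewards of arm $i$ are shifted up by $\eta$.

The variable $T_i(n)\wedge m$ depends on arm $i$ only through its first $m$ rewards. The two laws of these rewards are within total variation distance $\sqrt{mA}\,\eta^\beta$. Hence
\[
\big|\EE[T_i(n)\wedge m]-\EE'[T_i(n)\wedge m]\big|\le m^{3/2}\sqrt A\,\log^{-2}n\to0 .
\]
For $\theta\in F$, replace the shifted law by its symmetrization about $\theta+\eta$. By convexity of the squared Hellinger distance, this law lies in $\CF(p,\beta,M',A)$ for an $M'\ge M$ that does not depend on $n$. Arm $i$ is now optimal, and all other gaps are at least $\eta$. So the other arms are pulled at most $\log^{b'}n$ times in expectation, for a fixed $b'$.

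The shift does not change the law of $(g_\theta(X))_{\theta\in F}$. Lemma \ref{lem:passage}, applied in the shifted environment, therefore gives
\[
\EE[T_i(n)]\ge\frac{\log n}J+\Big(\EE\max_{\theta\in F}G_\theta-o(1)\Big)\sqrt{\frac{\log n}{J^3}} .
\]
Take the supremum over $F$ and sum over the arms. By Theorem \ref{thm:all}, SP-UCB is itself polylogarithmic, so its regret satisfies the stated equality.\qed

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:phi}
For nonnegative arguments, the following hold.
\begin{enumerate}
\item[\rm(i)] $\phi(u,v)=\max_{\omega\in[0,1]}\{u\log(2\omega)+v\log(2(1-\omega))\}$.
\item[\rm(ii)] $(u-v)^2/(2u+2v)\le\phi(u,v)\le2(\sqrt u-\sqrt v)^2$ if $u+v>0$.
\item[\rm(iii)] $\phi(u_0,v_0)+\phi(u_1,v_1)-\phi(u_0+u_1,v_0+v_1)\le\phi(u_0,u_1)+\phi(v_0,v_1)$.
\item[\rm(iv)] $\phi(u+1,v)\ge\phi(u,v)-\log(u+v+1)-1$ for integers $u,v$.
\end{enumerate}
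\end{lemma}

\begin{proof}
Part (i) is the maximization of a binomial likelihood. The ratio $\phi(u,v)/(u+v)$ is the KL divergence of a Bernoulli$(u/(u+v))$ law from a fair coin. Part (ii) then follows from Pinsker's inequality and from the $\chi^2$ bound $\phi(u,v)\le(u-v)^2/(u+v)$. Next, write
\[
\phi(u,v)=u\log u+v\log v-(u+v)\log(u+v)+(u+v)\log2 .
\]
Expanding shows that the right side of (iii) minus its left side equals $\phi(u_0+v_0,u_1+v_1)\ge0$. For (iv), use $0\le(l+1)\log(l+1)-l\log l\le\log(l+1)+1$ for integers $l\ge0$.
\end{proof}

\begin{lemma}\label{lem:incr}
Let $\omega,\omega'$ be random variables in $(0,1]$ with $\EE[1/\omega]\le2$ and $\EE[1/\omega']\le2$. Put $\delta=\EE|\omega-\omega'|$ and $Y=\log(\omega/\omega')$. For a universal constant $C$ we have $\EE Y^2\le C\sqrt\delta$, and for i.i.d.\ copies $Y_j$ and all $x\ge0$,
\[
\PP\Big(\Big|\sum_{j\le s}(Y_j-\EE Y)\Big|>C\big(\delta^{1/4}\sqrt{sx}+x\big)\Big)\le2e^{-x}.
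\]
\end{lemma}

\begin{proof}
Let $v=|\omega-\omega'|/\min(\omega,\omega')$, so that $|Y|=\log(1+v)$. Then $Y^2e^{|Y|/4}\le C\sqrt v$, and Cauchy--Schwarz gives $\EE\sqrt v\le2\sqrt\delta$. This proves the first claim. For $|\lambda|\le1/4$,
\[
\log\EE e^{\lambda(Y-\EE Y)}\le\EE[e^{\lambda Y}-1-\lambda Y]\le\tfrac12\lambda^2\,\EE[Y^2e^{|Y|/4}]\le C\lambda^2\sqrt\delta .
\]
Apply Chernoff's bound with $|\lambda|=\min\{1/4,(x/(s\sqrt\delta))^{1/2}\}$.
\end{proof}

The next lemma is a form of the argument in \cite{LR}.

\begin{lemma}\label{lem:change}
Let $\PP$ and $\QQ$ differ only in the law of the reward sequence of arm $i$, which need not be i.i.d. Suppose that the first $s$ rewards of arm $i$ have likelihood ratio $d\PP/d\QQ=e^{\Lambda_s}$. Let $T=T_i(n)$, $m\le n/2$ and $\ell=\log n-(b+2)\log\log n$. If $\EE_\QQ[n-T]\le\log^bn$, then $\PP(T\le m,\ \Lambda_T\le\ell)\le2/\log^2n$.
\end{lemma}

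\begin{proof}
The event $\{T=s\}$ is determined by the first $s$ rewards of arm $i$, the rewards of the other arms and the randomization of the policy. Hence $\PP(T=s,\Lambda_s\le\ell)\le e^\ell\,\QQ(T=s)$. Sum over $s\le m$, and use Markov's inequality in the form $\QQ(T\le m)\le2\log^b(n)/n$.
\end{proof}

\begin{lemma}\label{lem:passage}
Let arm $i$ have density $f$, and define $g_\theta$, $S_s$ and $Z_s$ as in Appendix \ref{app:sharp}. Let $F$ be a finite set on which $J(f,\theta)$ has a common value $J>0$. Let $G$ be a centered Gaussian vector with the covariances of $(g_\theta(X))_{\theta\in F}$. Suppose that for each $\theta\in F$, when $f$ is replaced by $(f+f^\theta)/2$, the other arms are pulled at most $\log^bn$ times in expectation in $n$ rounds. Then, with $m=\lceil2\log(n)/J\rceil$,
\[
\EE[T_i(n)\wedge m]\ge\frac{\log n}J+\Big(\EE\max_{\theta\in F}G_\theta-o(1)\Big)\sqrt{\frac{\log n}{J^3}} .
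\]
The term $o(1)$ depends only on $n$, $b$ and the law of $(g_\theta(X))_{\theta\in F}$.
\end{lemma}

\begin{proof}
Let $\ell$ be as in Lemma \ref{lem:change}, and let $\tau$ be the first $s$ with $S_s(\theta)>\ell$ for all $\theta\in F$. The log-likelihood ratio against the alternative indexed by $\theta$ is $S_s(\theta)$. By Lemma \ref{lem:change}, $T_i(n)\wedge m\ge\tau\wedge m$ outside an event of probability $2|F|/\log^2n$. Hence
\[
\EE[T_i(n)\wedge m]\ge\int_0^m\PP(\tau>u)\,du-o(1).
\]
Substitute $u=\ell/J+z\sqrt{\ell/J^3}$. Each $g_\theta(X)$ has finite variance, by Lemma \ref{lem:incr} with $\omega'=1$.

By time reversal, $\max_{s\le u}S_s(\theta)-S_{\lfloor u\rfloor}(\theta)$ is stochastically dominated by $\sup_{s\ge0}(-S_s(\theta))$. This supremum is almost surely finite, because $J>0$. The central limit theorem therefore gives, for each fixed $z$,
\[
\liminf_{n\to\infty}\PP(\tau>u)\ge\liminf_{n\to\infty}\PP\Big(\min_{\theta\in F}\max_{s\le u}S_s(\theta)\le\ell\Big)\ge\PP\Big(\max_{\theta\in F}G_\theta>z\Big).
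\]
For $z<0$ and any $\theta\in F$, Kolmogorov's inequality gives
\[
\PP(\tau\le u)\le\PP\Big(\max_{s\le u}Z_s(\theta)>\ell-uJ\Big)\le\frac{\operatorname{Var}g_\theta(X)}{z^2}.
\]
So $\PP(\tau>u)-\BI(z<0)$ is bounded below by an integrable function of $z$, and the range of $z$ expands to the whole line. Fatou's lemma yields
\[
\int_0^m\PP(\tau>u)\,du\ge\frac\ell J+\Big(\EE\max_{\theta\in F}G_\theta-o(1)\Big)\sqrt{\frac\ell{J^3}} .
\]
Since $\ell=\log n-O(\log\log n)$, the claim follows.
\end{proof}

\end{document}
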